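\documentclass[a4paper,12pt]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[top=2cm, bottom=2cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand*{\norm}[1]{\lVert{#1}\rVert}
\newcommand*{\op}[1]{\lVert{#1}\rVert_{2\to2}}

\begin{document}

\begin{center}
\Large
\textbf{The sharp $\ell_2$ error of compressed sensing\\ for real measurements of vector-valued signals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\begin{abstract}
We study the recovery of a signal with $n$ entries in a normed space from $m$ linear measurements with real coefficients. For real, complex and quaternion entries, about $s\log(en/s)$ measurements give the standard $\ell_2$ error estimate at sparsity~$s$, with an absolute constant. We prove that for entries in $L_q$, $q>2$, no matrix and no reconstruction method can achieve this. For noisy data and normalized matrices the best constant is of order $\sqrt{\log m/\log(m/s)}$ whenever $Cs\log^{1+\varepsilon}(en/s)\le m\le n/2$. This order is attained by $\ell_1$ minimization, with one matrix for all normed spaces. We also find the vector-valued form of Kashin's theorem on Euclidean sections of~$\ell_1^n$: its optimal distortion is of order $\sqrt{\log n}$. The Banach lattices in which nothing is lost are exactly those of cotype~$2$.
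\end{abstract}

\section{Introduction}

In compressed sensing a signal $x$ with $n$ entries is observed through $m$ linear measurements, $y=\Phi x+e$, where $\norm{e}_2\le\eta$. It is estimated by a solution $x^\#$ of the convex problem
\begin{equation}\label{l1}
\min\norm{z}_1\quad\text{subject to}\quad\norm{\Phi z-y}_2\le\eta .
\end{equation}
The central theorem of the subject \cite{crt,cRIP} provides matrices with $O(s\log(en/s))$ rows for which
\begin{equation}\label{standard}
\norm{x^\#-x}_2\le K\Big(\frac{\sigma_s(x)}{\sqrt s}+\eta\Big)
\end{equation}
for every real signal. Here $K$ is an absolute constant and $\sigma_s(x)$ is the $\ell_1$ distance from $x$ to the $s$-sparse signals. Behind \eqref{standard} stand the theorems of Kashin \cite{kashin} and of Garnaev and Gluskin \cite{gg}. In particular, $\R^n$ has a subspace of dimension at least $n/2$ on which $\sqrt n\norm{h}_2\le C\norm{h}_1$.

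Often the measurement coefficients are real, while each entry of the signal is a quaternion, a list of channels, a matrix or a function. The entries then belong to a normed space~$X$. The spaces $X=\ell_q^d$ are used for jointly sparse data \cite{fr}, and function spaces arise from parametric differential equations \cite{dtw,abdm,adm}.

Our starting point is the article of Bade\'nska and B{\l}aszczyk \cite{bb}, who proved \eqref{standard} for real measurements of quaternion signals. Their proof uses a polarization identity, and the result holds in every Hilbert space \cite{dtw}. Much less is known without an inner product. Adcock, Brugiapaglia, Dexter and Moraga \cite{abdm} transfer the scalar theory to Banach spaces with a number of measurements quadratic in~$s$. The expander argument of Berinde et al.\ \cite{bgiks} needs only the triangle inequality, so it applies to any~$X$ with $O(s\log(en/s))$ measurements. However, it bounds the error only in~$\ell_1$, which amounts to $K$ of order $\sqrt s$ in~\eqref{standard}. We know of no earlier lower bound, valid for all real matrices, that separates any normed space from the scalars.

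In this article we determine how large $K$ has to be. Let $K_X(s,m,n)$ be the best constant in \eqref{standard} over all normalized real matrices and all reconstruction methods (Definition~\ref{defK}). The main results, Theorems~\ref{upper} and~\ref{lower}, show that for $2<q\le\infty$
\begin{equation}\label{main}
K_{L_q}(s,m,n)\asymp\sup_XK_X(s,m,n)\asymp\sqrt{\frac{\log m}{\log(m/s)}}
\end{equation}
if $Cs\log^{1+\varepsilon}(en/s)\le m\le n/2$, with constants depending on $q$ and $\varepsilon$ only. Thus a bounded $K$ requires $s^{1+c}$ measurements for some $c>0$. On the other hand, the scalar number of measurements always gives $K\le C\sqrt{\log(2s)}$, and there is no loss at all for the error in $\ell_p$ with $1\le p<2$.

A loss remains for noiseless data, where the normalization plays no role. If vector coefficients are allowed in Kashin's theorem, the optimal distortion is of order $\sqrt{\log n}$ (Corollary~\ref{kashin}). Bounded distortion forces $X$ to have cotype~$2$, and for Banach lattices this condition restores the scalar estimate \eqref{standard} (Theorem~\ref{cotype}).

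The logarithm counts scales. In $L_q$, signals with different numbers of large entries have to be detected by entries of different sizes in the projection onto the row space of~$\Phi$. The squares of all entries of this projection add up to at most~$m$, so one of the scales receives only a small share. The upper bound distributes the rows among the scales. Its tools are those of expander constructions \cite{bgiks}. Hashing at several scales was used for scalar signals in \cite{gstv}, expanders at several scales in \cite{glr}, and a difference between $p<2$ and $p=2$ for random sparse matrices was found in \cite{gmm}. To reach the exact order in \eqref{main} we count the collisions of all scales together rather than one scale at a time.

The article has the following structure. Section~2 fixes the notation and reduces stable recovery to an inequality. In Section~3 we construct the measurement matrices. Sections~4 and~5 contain the upper and the lower bound for noisy data. Section~6 deals with noiseless data and Kashin's theorem, and Section~7 with the role of cotype.

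\section{Signals with values in a normed space}

Throughout, $X$ is a nonzero real normed space, $[n]=\{1,\ldots,n\}$, and $\log$ is the natural logarithm. The letters $c,C$ denote positive absolute constants whose values may change. A subscript, as in $c_q$ or $C_p$, shows a dependence on a parameter. For $x\in X^n$ we put
$$ \norm{x}_p=\Big(\sum_{i=1}^n\norm{x_i}_X^p\Big)^{1/p},\qquad \sigma_s(x)=\min_{\#T\le s}\norm{x_{T^c}}_1 , $$
where $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. A matrix $\Phi\in\R^{m\times n}$ acts on $X^n$ by $(\Phi x)_k=\sum_i\Phi_{ki}x_i$. Its operator norm between Euclidean spaces is denoted by $\op{\Phi}$.

The noise level has a meaning only after the scale of $\Phi$ is fixed. We call $\Phi$ \emph{normalized} if
$$ \op{\Phi}\le\sqrt{n/m}. $$
Tight frames with unit columns, such as partial Hadamard matrices, satisfy this with equality. The usual Gaussian and Bernoulli matrices satisfy it up to an absolute factor, with high probability.

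\begin{definition}\label{defK}
A matrix $\Phi\in\R^{m\times n}$ is $(s,K)$-stable on $X$ if for every $\eta\ge0$ there is a map $\Delta_\eta\colon X^m\to X^n$ such that
$$ \norm{\Delta_\eta(\Phi x+e)-x}_2\le K\Big(\frac{\sigma_s(x)}{\sqrt s}+\eta\Big) $$
for all $x\in X^n$ and all $e\in X^m$ with $\norm{e}_2\le\eta$. We denote by $K_X(s,m,n)$ the infimum of those $K$ for which some normalized $m\times n$ matrix is $(s,K)$-stable on $X$.
\end{definition}

As in the scalar case \cite{cdd}, stability is described by an inequality.

\begin{lemma}\label{nsp}
\textup{(a)} If $\Phi$ is $(s,K)$-stable on $X$, then for all $h\in X^n$
$$ \norm{h}_2\le K\Big(\frac{\sigma_s(h)}{\sqrt s}+2\norm{\Phi h}_2\Big). $$
For $h$ with $\Phi h=0$ this follows from the existence of $\Delta_0$ alone.

\textup{(b)} If $\norm{h}_2\le K(\sigma_{2s}(h)/\sqrt s+\norm{\Phi h}_2)$ for all $h\in X^n$, then $\Phi$ is $(s,3K)$-stable on $X$.
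\end{lemma}
\begin{proof}
(a) Put $\eta=\norm{\Phi h}_2$. The data $\Phi h$ can come from the signal $h$ and from the signal~$0$. Add the two error estimates.

(b) Given $y$ and $\eta$, let $\sigma^*$ be the infimum of $\sigma_s(z)$ over the feasible set of \eqref{l1}, which we may assume to be nonempty. Let $\Delta_\eta(y)$ be a feasible $z$ with $\sigma_s(z)\le2\sigma^*+\sqrt s\,\eta$.

The existence of $z$ needs an argument only if $\sigma^*=\eta=0$. Then $y$ lies in the closure of the range of a submatrix $\Phi_T$ acting on $X^T$, with $\#T\le s$. This range is closed, since it equals $\{w:\Phi_T\Phi_T^\dagger w=w\}$, where $\dagger$ denotes the pseudoinverse. Hence an $s$-sparse $z$ exists.

For every feasible $x$ we now have $\sigma_{2s}(z-x)\le3\sigma_s(x)+\sqrt s\,\eta$ and $\norm{\Phi(z-x)}_2\le2\eta$. Apply the assumption to $z-x$.
\end{proof}

\section{Measurement matrices from random partitions}

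Put $A=2^{13}$. For integers $0\le u\le\log_2n$ let
$$ t_u=2^u,\qquad \ell_u=\log(en/t_u)\ge1 . $$
A \emph{dyadic decomposition} is a partition of $[n]$ into sets $T_0,T_1,\ldots,T_{\lfloor\log_2n\rfloor}$ with $\#T_u=t_u$, except that the last set may be smaller.

Our matrices consist of layers. A \emph{layer} $\alpha$ has two positive integer parameters $D_\alpha,B_\alpha$ and consists of maps $f_{\alpha,d}\colon[n]\to[B_\alpha]$, $d\in[D_\alpha]$. A \emph{bucket} is a triple $(\alpha,d,v)$ with $v\in[B_\alpha]$, and its points are the elements of $f_{\alpha,d}^{-1}(v)$.

\begin{definition}
A layer $\alpha$ is $r$-admissible if
$$ 2t_r\le n,\qquad B_\alpha\ge At_r,\qquad D_\alpha\ge A\ell_r . $$
Given a dyadic decomposition, $\mathcal I(r,\alpha)$ denotes the set of buckets of the layer $\alpha$ which contain exactly one point of $T_r$ and no point of $T_0\cup\ldots\cup T_{r-1}$.
\end{definition}

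The sets $\mathcal I(r,\alpha)$ are pairwise disjoint, and $\#\mathcal I(r,\alpha)\le t_rD_\alpha$. The important feature of the next lemma is that the term $8\ell_u$ in (b) does not grow with the number of scales in~$R$.

\begin{lemma}\label{random}
Let the parameters of at most $n$ layers be given. The maps $f_{\alpha,d}$ can be chosen so that the following holds for every dyadic decomposition.

\textup{(a)} If $\alpha$ is $r$-admissible, then $\#\mathcal I(r,\alpha)\ge t_rD_\alpha/2$.

\textup{(b)} For every $u$, every $R\subset\{0,\ldots,u-1\}$ and every choice of layers $\alpha_r$, $r\in R$,
$$ \sum_{r\in R}\ \sum_{I\in\mathcal I(r,\alpha_r)}\#(I\cap T_u)\le t_u(2\mu+8\ell_u),\quad\text{where}\quad\mu=\sum_{r\in R}\frac{t_rD_{\alpha_r}}{B_{\alpha_r}} . $$
\end{lemma}
\begin{proof}
Choose all values $f_{\alpha,d}(i)$ independently and uniformly. The number of possible sequences $T_0,\ldots,T_u$ is at most
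$$ \exp\Big(\sum_{v\le u}t_v\ell_v\Big)\le\exp(4t_u\ell_u). $$
Since $\log(en)\le(u+1)\ell_u$, we also have $n\le\exp(t_u\ell_u)$ and $(n+1)^u\le\exp(2t_u\ell_u)$.

For (a), fix $T_0,\ldots,T_r$ and $\alpha$, and write $t=t_r$, $D=D_\alpha$. For each $d$ reveal $f_{\alpha,d}$ first on $T_0\cup\ldots\cup T_{r-1}$, and then on $T_r$, point by point. Call $(i,d)$, $i\in T_r$, a collision if the value $f_{\alpha,d}(i)$ has occurred before. Its conditional probability is at most $2t/B_\alpha\le2^{-12}$. Hence the probability of at least $tD/4$ collisions is at most
$$ 2^{tD}\cdot2^{-12tD/4}\le\exp(-At_r\ell_r). $$
If the bucket of a pair $(i,d)$ is not in $\mathcal I(r,\alpha)$, then the pair is a collision, or it is the first pair in a bucket in which a collision occurs later. So the number of such pairs is at most twice the number of collisions. By the union bound, (a) fails with probability at most $\sum_r\exp(-(A-5)t_r)<1/2$.

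For (b), fix $T_0,\ldots,T_u$, the set $R$ and the layers $\alpha_r$. Condition on the values of all maps on $T_0\cup\ldots\cup T_{u-1}$. This determines the selected buckets, and they are distinct. The sum $Y$ in question counts the triples $(i,\alpha,d)$, $i\in T_u$, for which the bucket $(\alpha,d,f_{\alpha,d}(i))$ is selected. It is therefore a sum of independent indicators, with $\E Y\le t_u\mu$. Consequently $\E e^Y\le e^{2t_u\mu}$, and $Y>t_u(2\mu+8\ell_u)$ with probability at most $\exp(-8t_u\ell_u)$. There are at most $(n+1)^u$ choices of $R$ and $(\alpha_r)$. Thus (b) fails with probability at most $\sum_u\exp(-2t_u)<1/2$.
\end{proof}

To normalize the matrix we choose the signs of its entries. The next lemma is a weighted form of the signing theorem of Marcus, Spielman and Srivastava \cite{mss1}, and the proof follows their method.

\begin{lemma}\label{signs}
Let a matrix with nonnegative entries have rows of Euclidean norm at most $a>0$ and columns of Euclidean norm at most $b>0$. One can give signs to its entries so that its operator norm is at most $a+b$.
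\end{lemma}
\begin{proof}
We use the following result of \cite[Sections~3 and~4]{mss2}. If $v_1,\ldots,v_N$ are independent random vectors with finitely many values, then with positive probability the largest eigenvalue of $\sum v_iv_i^T$ is at most the largest root of its expected characteristic polynomial, which is real-rooted.

Let $\Phi$ be the given matrix with independent uniform signs, and let $W=\left(\begin{smallmatrix}0&\Phi\\\Phi^T&0\end{smallmatrix}\right)$. To an entry $w$ in row $u$ and column $v$ assign the vector $\sqrt w(e_u\pm e_v)$. After adding suitable deterministic multiples of the basis vectors, the sum of the outer products equals $W$ plus a fixed multiple of the identity. So for some signs $\op{\Phi}=\lambda_{\max}(W)$ is at most the largest root of $\E\det(z\,\mathrm{Id}-W)$.

For a set $U$ of indices let $\chi_U$ be the expected characteristic polynomial of the corresponding principal submatrix of $W$, with $\chi_\emptyset=1$. Cycles of length at least three have mean zero in the expansion of the determinant. Hence, for $v\in U$,
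$$ \chi_U(z)=z\chi_{U\setminus\{v\}}(z)-\sum_{u\in U\setminus\{v\}}W_{uv}^2\,\chi_{U\setminus\{u,v\}}(z). $$
Let $z>a+b$. By induction on $\#U$, the ratio $\chi_U(z)/\chi_{U\setminus\{v\}}(z)$ exceeds $b$ if $v$ is a row, and exceeds $a$ if $v$ is a column. Indeed, in the two cases it is at least $z-a^2/a$ and $z-b^2/b$, respectively. Thus $\chi_U(z)>0$ for all $U$, which finishes the proof.
\end{proof}

To a signal $h\in X^n$ we associate the dyadic decomposition obtained by ordering its entries by decreasing norm. We put
$$ \lambda_u=\min_{i\in T_u}\norm{h_i}_X,\qquad\beta_u=\max_{i\in T_u}\norm{h_i}_X . $$
Then $\beta_{u+1}\le\lambda_u$. Since $\beta_u$ is the $2^u$-th largest of the norms, we also have
\begin{equation}\label{condens}
\sum_ut_u\beta_u\le2\norm{h}_1 .
\end{equation}

\begin{lemma}\label{key}
Let $m\le n$ and let the parameters of the layers satisfy $\sum_\alpha D_\alpha B_\alpha\le m/2$. There is a normalized $\Phi\in\R^{m\times n}$, with columns of norm at most $1$, which has the following property. For every $X$ and $h\in X^n$ there are numbers $\eta_{r,\alpha}\ge0$ with $\sum_{r,\alpha}\eta_{r,\alpha}^2\le\norm{\Phi h}_2^2$, such that if $R\ne\emptyset$ and for each $r\in R$ the layer $\alpha=\alpha_r$ is $r$-admissible and satisfies
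\begin{equation}\label{quiet}
\sqrt{t_r}\,\lambda_r\ge12\sqrt{\frac m{D_\alpha B_\alpha}}\ \eta_{r,\alpha},
\end{equation}
then
\begin{equation}\label{keyineq}
\sum_{r\in R}t_rD_{\alpha_r}\lambda_r\le16\norm{h}_1\sum_{r\in R}\frac{t_rD_{\alpha_r}}{B_{\alpha_r}}+32\sum_{u>\min R}t_u\ell_u\beta_u .
\end{equation}
\end{lemma}
\begin{proof}
Take the maps from Lemma~\ref{random}. Cut every bucket of the layer $\alpha$ into as few pieces as possible, each with at most $\lceil n/B_\alpha\rceil\le2n/B_\alpha$ points. One map yields at most $2B_\alpha$ pieces, so there are at most $m$ pieces altogether.

Each piece gives a row of $\Phi$, with entries $\pm\frac13\sqrt{B_\alpha/m}$ on the piece and zeros elsewhere. The remaining rows are zero. The squared norms of the rows are at most $2n/(9m)$, and those of the columns are at most $1/18$. By Lemma~\ref{signs} the signs can be chosen so that $\Phi$ is normalized.

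For $I\in\mathcal I(r,\alpha)$, let $y_I$ be the entry of $\Phi h$ given by the piece of $I$ which contains the point of $T_r$. Put $\eta_{r,\alpha}^2=\sum_{I\in\mathcal I(r,\alpha)}\norm{y_I}_X^2$. No row is used twice, so these numbers add up to at most $\norm{\Phi h}_2^2$. The triangle inequality gives
$$ \lambda_r\le3\sqrt{m/B_\alpha}\,\norm{y_I}_X+\sum_{u>r}\beta_u\,\#(I\cap T_u). $$
Sum this over $I\in\mathcal I(r,\alpha)$, where $\alpha=\alpha_r$. By Lemma~\ref{random}(a), the left side becomes at least $t_rD_\alpha\lambda_r/2$. By the Cauchy--Schwarz inequality and \eqref{quiet}, the first term on the right contributes at most $3\sqrt{mt_rD_\alpha/B_\alpha}\,\eta_{r,\alpha}\le t_rD_\alpha\lambda_r/4$. Therefore
$$ t_rD_{\alpha_r}\lambda_r\le4\sum_{u>r}\beta_u\sum_{I\in\mathcal I(r,\alpha_r)}\#(I\cap T_u). $$
Now sum over $r\in R$, apply Lemma~\ref{random}(b) to $\{r\in R:r<u\}$ for each $u>\min R$, and use \eqref{condens}.
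\end{proof}

It remains to choose the layers. The following estimate is the main ingredient of the upper bound.

\begin{lemma}\label{mainineq}
Let $k=2^\nu\le n$ and $\ell=\lceil\log(en/k)\rceil$. Let $\Gamma\ge2$ be an integer with
$$ 40A^2\Gamma^2k\ell\le m\le n, $$
and let $J$ be the least integer with $\ell\,\Gamma^J>m$. There is a normalized $\Phi\in\R^{m\times n}$, with columns of norm at most $1$, such that for every $X$ and $h\in X^n$
$$ \norm{h}_2\le C\sqrt{J/k}\ N(h)\qquad\text{and}\qquad\norm{h}_p\le C_p\,k^{1/p-1}N(h)\quad(1\le p<2), $$
where $N(h)=\norm{h}_1+48\sqrt k\,\norm{\Phi h}_2$.
\end{lemma}
\begin{proof}
For $0\le r\le\nu$ write $j=\nu+1-r$. Then $t_r=2^{1-j}k\le n/2$ and $\ell_r\le j\ell$. We use two families of layers.

The first family has one layer for each $r\le\nu$. With $\gamma_j=\lceil2^{j/2}/j^2\rceil$, its parameters are
$$ D=A\gamma_jj\ell,\qquad B=\Big\lfloor\frac m{8j^2D}\Big\rfloor . $$
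Since $j^3\gamma_j^22^{-j}\le2/j+2j^32^{-j}\le10$, we have $8j^2D\cdot A\gamma_jt_r\le160A^2k\ell\le m$. Hence $B\ge A\gamma_jt_r$, the layer is $r$-admissible, and $m/(16j^2)\le DB\le m/(8j^2)$.

For the second family put $M=m/(4J)$. For each integer $a\ge0$ with $\ell\,\Gamma^a\le M$ take a layer with
$$ D=\ell\,\Gamma^a,\qquad B=\lfloor M/D\rfloor . $$
There are at most $J$ such layers, and they satisfy $M/2\le DB\le M$.

Each family contributes at most $m/4$ to $\sum_\alpha D_\alpha B_\alpha$. Let $\Phi$ be given by Lemma~\ref{key}. By homogeneity assume that $N(h)=1$, and put $E_r=t_r\lambda_r^2$. The entries in $T_{r+1}$ have norm at most $\lambda_r$, and all entries except the $k$ largest have norm at most $1/k$. Therefore
\begin{equation}\label{lp}
\norm{h}_p^p\le3\sum_{r\le\nu}t_r\lambda_r^p+k^{1-p},\qquad1\le p\le2 .
\end{equation}

\medskip
\emph{The first family.} Fix $r\le\nu$ and consider its layer. If \eqref{quiet} fails, then $\sqrt{E_r}\le48j\norm{\Phi h}_2\le j/\sqrt k$. Otherwise \eqref{keyineq} with $R=\{r\}$, together with \eqref{condens}, gives
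$$ t_r\lambda_r\le\frac{16t_r}B+\frac{64j\ell}D\le\frac1{\gamma_j}\le j^22^{-j/2}. $$
In both cases
\begin{equation}\label{coarse}
E_r\le j^4/k,\qquad t_r\lambda_r\le j^22^{(1-j)/2}.
\end{equation}
Thus $t_r\lambda_r^p\le k^{1-p}j^{2p}2^{(1-j)(1-p/2)}$. For $p<2$ this is summable over $j$, and \eqref{lp} proves the estimate for $\norm{h}_p$.

We record one more consequence of \eqref{coarse}. Using $\beta_{r+1}\le\lambda_r$ for $r<\nu$, and $\ell_u\le\ell$ for $u>\nu$, we get
\begin{equation}\label{entropy}
\sum_{u\ge1}t_u\ell_u\beta_u\le2\ell\sum_{j\ge1}j^32^{(1-j)/2}+2\ell\le C\ell .
\end{equation}

\medskip
\emph{The second family.} By \eqref{lp} it suffices to show that $\sum_{r\le\nu}E_r\le CJ/k$. We first discard two kinds of indices. Those with $2^{(j-1)/2}<jJ$ have $j\le C\log(2J)$, so by \eqref{coarse} they contribute at most $C\log^5(2J)/k\le CJ/k$. Those with $E_r\le1/(\Gamma^2k)$ contribute at most $J/k$, because
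$$ \nu+1\le\log_2(m/\ell)\le J\log_2\Gamma\le J\Gamma^2. $$

Every remaining index satisfies $\lambda_r>2^{(j-1)/2}/(\Gamma k)\ge jJ/(\Gamma k)$, and also $\lambda_r\le1$. Hence
$$ A\Gamma j\ell\le\frac{\lambda_rM}{2A}\le M . $$
Let $\alpha_r$ be the layer of the second family with the largest $D$ not exceeding $\lambda_rM/(2A)$. Note that this choice depends on~$h$. As $t_r\lambda_r\le1$, we have
\begin{equation}\label{choice}
D_{\alpha_r}\ge\frac{\lambda_rM}{2A\Gamma}\ge A\ell_r,\qquad B_{\alpha_r}\ge\frac M{2D_{\alpha_r}}\ge\frac A{\lambda_r}\ge At_r ,
\end{equation}
so $\alpha_r$ is $r$-admissible. If \eqref{quiet} fails for it, then $E_r\le1152J\eta_{r,\alpha_r}^2$. All such indices together contribute at most $1152J\norm{\Phi h}_2^2\le J/k$.

Let $R$ be the set of indices which are still left. We may assume that it is nonempty. Denote by $\Sigma$ the left side of \eqref{keyineq}. By \eqref{keyineq}, \eqref{entropy} and the bound $B_{\alpha_r}\ge A/\lambda_r$,
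$$ \Sigma\le\frac{16}A\,\Sigma+C\ell,\qquad\text{hence}\qquad\Sigma\le C\ell . $$
Finally, the first inequality in \eqref{choice} yields
$$ \sum_{r\in R}E_r\le\frac{2A\Gamma}M\,\Sigma\le\frac{C\Gamma\ell J}m\le\frac{CJ}k , $$
which finishes the proof.
\end{proof}

\section{Stable reconstruction from noisy data}

In a general normed space the minimum in \eqref{l1} need not be attained. We therefore state the result for every feasible $x^\#$ with $\norm{x^\#}_1\le\norm{x}_1$. This includes every minimizer.

\begin{theorem}\label{upper}
There is an absolute constant $C_*\ge2$ with the following property. Let $1\le s\le m\le n$ and suppose that
$$ \Lambda=\frac m{s\log(en/s)}\ge C_* . $$
Then there is a normalized matrix $\Phi\in\R^{m\times n}$, with columns of norm at most $1$, such that the following holds in every normed space $X$. If $x\in X^n$, $y=\Phi x+e$, $\norm{e}_2\le\eta$, and $x^\#$ is feasible for \eqref{l1} with $\norm{x^\#}_1\le\norm{x}_1$, then
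\begin{align}
\norm{x^\#-x}_2&\le C\sqrt{1+\frac{\log s}{\log\Lambda}}\ \Big(\frac{\sigma_s(x)}{\sqrt s}+\eta\Big),\label{up2}\\
\norm{x^\#-x}_p&\le C_p\,s^{1/p-1/2}\Big(\frac{\sigma_s(x)}{\sqrt s}+\eta\Big),\qquad1\le p<2.\label{upp}
\end{align}
Moreover, $K_X(s,m,n)\le C\sqrt{1+\log s/\log\Lambda}$.
\end{theorem}
\begin{proof}
Put $A_1=2(4C_{3/2})^3$, with $C_{3/2}\ge1$ from Lemma~\ref{mainineq}, and let $k$ be the power of two with $A_1s\le k<2A_1s$. If $C_*$ is large enough, then $k\le n$ and $\ell=\lceil\log(en/k)\rceil\le2\log(en/s)$, and
$$ \Gamma=\Big\lfloor\sqrt{\frac m{40A^2k\ell}}\Big\rfloor\ge\max\{2,\Lambda^{1/4}\}. $$
Take $\Phi$ from Lemma~\ref{mainineq}. Since $m/\ell\le160A^2\Gamma^2k$,
$$ J\le3+\frac{\log(160A^2k)}{\log\Gamma}\le C\Big(1+\frac{\log s}{\log\Lambda}\Big). $$
For every $h\in X^n$ and $\#T\le2s$, H\"older's inequality and the case $p=3/2$ of the lemma give
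\begin{equation}\label{head}
\norm{h_T}_1\le(2s)^{1/3}\norm{h}_{3/2}\le N(h)/4 .
\end{equation}

Now let $h=x^\#-x$, so that $\norm{\Phi h}_2\le2\eta$. Let $T$ index the $s$ largest entries of $x$. From
$$ \norm{x}_1\ge\norm{x+h}_1\ge\norm{x_T}_1-\norm{h_T}_1+\norm{h_{T^c}}_1-\sigma_s(x) $$
we get $\norm{h}_1\le2\norm{h_T}_1+2\sigma_s(x)$. Together with \eqref{head} this implies
$$ N(h)\le4\sigma_s(x)+192\sqrt k\,\eta , $$
and Lemma~\ref{mainineq} gives \eqref{up2} and \eqref{upp}.

For an arbitrary $h$, \eqref{head} shows that $N(h)\le\frac43(\sigma_{2s}(h)+48\sqrt k\norm{\Phi h}_2)$. The last assertion thus follows from Lemmas~\ref{mainineq} and~\ref{nsp}(b).
\end{proof}

\section{Lower bounds for noisy data}

We now construct, for an arbitrary matrix, a signal which is difficult to reconstruct.

\begin{lemma}\label{bad}
For $2<q\le\infty$ there are $A_q,\theta>0$, depending only on $q$, with the following property. Let $\Phi\in\R^{m\times n}$, $m\le n/2$, let $1\le s\le n$ and $L=1+\lfloor\log_4s\rfloor$, and let $b\ge0$ be an integer. Then there are $t\in[s]$ and a random signal $h=x-w\in(\ell_q^t)^n$, where $x$ has $t$ nonzero entries, all of norm $1$, such that
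$$ \E\norm{h}_2\ge\frac{\sqrt t}2,\qquad
\E\norm{w}_1\le2A_q2^{-\theta b}\sqrt{\frac{tm}L},\qquad
\E\norm{\Phi h}_2\le\op{\Phi}\sqrt{\frac mn}\sqrt{\frac{2A_qbt}L}. $$
For $b=0$ we have $\Phi h=0$.
\end{lemma}
\begin{proof}
Assume first that $q<\infty$, and put $\theta=1-2/q$ and $A_q=3+(1-2^{2-q})^{-1}$. Let $P$ be the orthogonal projection of $\R^n$ onto the row space of $\Phi$. Then
$$ \Phi P=\Phi,\qquad\sum_{i,j}P_{ij}^2=\sum_iP_{ii}\le m . $$

For $r=0,\ldots,L-1$ put $\tau_r=2^r\sqrt{m/L}/n$, and for $v>0$ define
$$ \omega_r(v)=\begin{cases}
2^b\tau_r/v&\text{if }v>2^b\tau_r,\\
1/(2b)&\text{if }2^{-b}\tau_r<v\le2^b\tau_r,\\
(2^bv/\tau_r)^{q-2}&\text{if }v\le2^{-b}\tau_r,
\end{cases} $$
with $\omega_r(0)=0$. For a fixed $v$ the middle case occurs for at most $2b$ values of $r$, and never if $b=0$. The other two cases give geometric series. Hence $\sum_r\omega_r(v)\le A_q$, and there is an $r$ with
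$$ \sum_{i,j}P_{ij}^2\,\omega_r(|P_{ij}|)\le A_qm/L . $$
Put $t=4^r$ and $\tau=\tau_r$. Then $n\tau=\sqrt{tm/L}$, and the last inequality reads
\begin{equation}\label{scale}
\frac tn\sum_{i,j}P_{ij}^2\,\omega_r(|P_{ij}|)\le A_q\,n\tau^2 .
\end{equation}
Write $P=P^++P^0+P^-$, where the three matrices keep the large, the middle and the small entries of $P$, according to the three cases above.

Choose $S\subset[n]$ uniformly among the sets with $t$ elements, and identify $\ell_q^t$ with $\ell_q(S)$. Let $x_i$ be the basis vector $e_i$ for $i\in S$, and $x_i=0$ otherwise. Put
$$ w=(P^++P^-)x,\qquad h=x-w . $$
For $i\in S$, the $i$-th coordinate of the vector $h_i$ is at least $1-P_{ii}$. Therefore
\begin{equation}\label{headlow}
\E\norm{h}_2\ge\frac1{\sqrt t}\,\E\sum_{i\in S}(1-P_{ii})\ge\sqrt t\Big(1-\frac mn\Big)\ge\frac{\sqrt t}2 .
\end{equation}

For the large entries, the triangle inequality and \eqref{scale} give
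$$ \E\norm{P^+x}_1\le\frac tn\sum_{i,j}|P^+_{ij}|\le\frac{A_qn\tau^2}{2^b\tau}=A_q2^{-b}n\tau . $$
For the small entries, H\"older's inequality and \eqref{scale} give
$$ \E\norm{P^-x}_1\le n^{1-1/q}\Big(\frac tn\sum_{i,j}|P^-_{ij}|^q\Big)^{1/q}
\le n^{1-1/q}\Big(A_qn\tau^2(2^{-b}\tau)^{q-2}\Big)^{1/q}\le A_q2^{-\theta b}n\tau . $$
This proves the estimate for $w$.

The middle entries are left to the noise. We have $\Phi h=\Phi P^0x$. The norm of $\ell_q(S)$ is at most the Euclidean one, so by \eqref{scale}
$$ \E\norm{\Phi h}_2^2\le\op{\Phi}^2\,\frac tn\sum_{i,j}(P^0_{ij})^2\le\op{\Phi}^2\cdot2bA_q\frac{tm}{nL}. $$

For $q=\infty$ take the signal constructed for $q=4$. The proof of \eqref{headlow} is unchanged, and the other two quantities can only decrease.
\end{proof}

We say that $X$ \emph{contains} a space $Y$ if it has a subspace at Banach--Mazur distance at most $2$ from $Y$. The spaces $\ell_q$ and $L_q=L_q[0,1]$ contain $\ell_q^s$ for all $s$, and the algebra of $s\times s$ matrices with the operator norm contains $\ell_\infty^s$. By the Maurey--Pisier theorem \cite{mp}, a Banach space which fails to have cotype $2+\varepsilon$ for some $\varepsilon>0$ contains all $\ell_q^s$ for some $q>2$.

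\begin{theorem}\label{lower}
Let $2<q\le\infty$ and $2s\le m\le n/2$. If $X$ contains $\ell_q^s$, then
$$ K_X(s,m,n)\ge c_q\sqrt{\frac{\log m}{\log(m/s)}} . $$
\end{theorem}
\begin{proof}
Let $\Phi$ be normalized and $(s,K)$-stable on $X$. The inequality of Lemma~\ref{nsp}(a) then holds in $\ell_q^s$ with the constant $2K$. Apply it to the signal from Lemma~\ref{bad} with
$$ b=\Big\lceil\frac{\log_2(m/s)}{2\theta}\Big\rceil,\qquad\text{so that}\qquad2^{-\theta b}\le\sqrt{s/m}. $$
Since $\sigma_s(h)\le\norm{w}_1$, taking expectations gives
$$ \frac{\sqrt t}2\le2K\Big(2A_q\sqrt{\frac tL}+2\sqrt{\frac{2A_qbt}L}\Big). $$
Hence $K^2\ge c_q\log s/\log(m/s)$.

Next, the squared entries of $\Phi$ add up to at most $m\op{\Phi}^2\le n$, so some column has norm at most $1$. Lemma~\ref{nsp}(a), applied to a signal supported at that position, shows that $K\ge1/2$. It remains to note that $\log m/\log(m/s)=1+\log s/\log(m/s)$.
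\end{proof}

Together, the two theorems give \eqref{main}.

\begin{corollary}\label{sharp}
Let $2<q\le\infty$, $\varepsilon>0$, $1\le s\le n$ and $C_*s\log^{1+\varepsilon}(en/s)\le m\le n/2$. If $X$ contains $\ell_q^s$, then
$$ c_q\sqrt{\frac{\log m}{\log(m/s)}}\le K_X(s,m,n)\le C_\varepsilon\sqrt{\frac{\log m}{\log(m/s)}} . $$
The upper bound holds for every normed space.
\end{corollary}
\begin{proof}
The assumption implies that $\Lambda\ge C_*$ and $\Lambda\ge(m/s)^{\varepsilon/(1+\varepsilon)}$. Apply Theorems~\ref{upper} and~\ref{lower}.
\end{proof}

In terms of the number of measurements, Theorem~\ref{lower} says that the constant $K$ requires $m\ge s^{1+c_q/K^2}$. Conversely, for $0<\varepsilon\le1$ and $m\ge C_*s^{1+\varepsilon}\log(en/s)$, Theorem~\ref{upper} gives the constant $C/\sqrt\varepsilon$.

In the narrow range of $m$ between $C_*s\log(en/s)$ and $C_*s\log^{1+\varepsilon}(en/s)$ both theorems still apply. There the two bounds differ by a factor of at most $C_q\sqrt{1+\log\log(en/s)}$, and we do not know the exact order.

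\section{Stable reconstruction from noiseless data}

For exact observations, $y=\Phi x$, the scale of the matrix is irrelevant. The lower bounds in this section hold for all real matrices.

\begin{corollary}\label{exact}
Let $1\le s\le n$.

\textup{(a)} If $Cs\log(2s)\log(en/s)\le m\le n$, there is $\Phi\in\R^{m\times n}$ such that in every normed space the conditions $\Phi x^\#=\Phi x$ and $\norm{x^\#}_1\le\norm{x}_1$ imply
$$ \norm{x^\#-x}_2\le\sigma_s(x)/\sqrt s . $$

\textup{(b)} Let $X$ contain $\ell_q^s$, $2<q\le\infty$, and let $\Phi\in\R^{m\times n}$, $m\le n/2$. If some map $\Delta$ satisfies $\norm{\Delta(\Phi x)-x}_2\le K\sigma_s(x)/\sqrt s$ for all $x\in X^n$, then
$$ K^2m\ge c_q\,s\log(2s). $$
\end{corollary}
\begin{proof}
(a) Apply Theorem~\ref{upper} with $s'=\lceil C's\log(2s)\rceil$ in place of $s$. The error is at most $C\sqrt{\log(2s')/s'}\,\sigma_s(x)$, which is at most $\sigma_s(x)/\sqrt s$ if the absolute constant $C'$ is large enough.

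(b) Lemma~\ref{nsp}(a) and Lemma~\ref{bad} with $b=0$ give $\sqrt t/2\le4KA_q\sqrt{tm/(sL)}$.
\end{proof}

We turn to Kashin's theorem. For a subspace $V\subset\R^n$, let $V\otimes X$ be the linear span of the signals $(v_iz)_{i\le n}$ with $v\in V$ and $z\in X$. If $V=\ker\Phi$, this is the set of $h\in X^n$ with $\Phi h=0$. Let $\kappa_n(X)$ be the infimum of those $\kappa$ for which some $V$ with $\dim V\ge n/2$ satisfies
\begin{equation}\label{kk}
\Big(\frac1n\sum_{i=1}^n\norm{h_i}_X^2\Big)^{1/2}\le\frac\kappa n\sum_{i=1}^n\norm{h_i}_X\qquad\text{for all }h\in V\otimes X .
\end{equation}
Kashin's theorem states that $\kappa_n(\R)$ is bounded. Inequality \eqref{kk} is related to it as Kahane's inequality is related to Khintchine's. Unlike there, the passage to vectors is not free.

\begin{corollary}\label{kashin}
For $n\ge2$ there is a subspace $V\subset\R^n$, $\dim V\ge n/2$, which satisfies \eqref{kk} with $\kappa=C\sqrt{\log n}$ for all normed spaces simultaneously. This is optimal: for $2<q\le\infty$,
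$$ \kappa_n(\ell_q)\ge c_q\sqrt{\log n}. $$
\end{corollary}
\begin{proof}
We may assume that $n$ is large. Put $m=\lfloor n/2\rfloor$. For the upper bound let $V$ be the kernel of the matrix from Theorem~\ref{upper} with $s=\lfloor cn\rfloor$, and apply \eqref{up2} to $x=h$, $\eta=0$ and $x^\#=0$.

Conversely, every $V$ with $\dim V\ge n/2$ is the kernel of an $m\times n$ matrix. Insert in \eqref{kk} the signal from Lemma~\ref{bad} with $s=\lfloor\sqrt n\rfloor$ and $b=0$. Taking expectations, we obtain
$$ \frac{\sqrt{nt}}2\le\kappa\Big(t+2A_q\sqrt{\frac{nt}L}\Big). $$
Since $t\le\sqrt n$ and $L\ge c\log n$, the result follows.
\end{proof}

When $m$ is proportional to $n$, the best constant for noiseless data is thus known. We conjecture that for $n=s^2$ and $X=\ell_\infty$ both logarithms in Corollary~\ref{exact}(a) are needed, but our lower bound gives only one of them. We also note that our matrices do not come from point samples of a function. The conjecture on sampling rates made in \cite{abdm} is a different question.

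\section{The role of cotype}

We finally ask in which spaces nothing is lost. Recall that $X$ has cotype $2$ if
$$ \Big(\sum_a\norm{z_a}_X^2\Big)^{1/2}\le M\Big(\E\Big\lVert\sum_ag_az_a\Big\rVert_X^2\Big)^{1/2} $$
for some $M$ and all finite families $(z_a)$ in $X$, where the $g_a$ are independent standard Gaussian variables. The least such $M$ is the (Gaussian) cotype $2$ constant. Random signs in place of the $g_a$ define the same class of spaces \cite{mp}.

\begin{theorem}\label{cotype}
Consider the following properties of a Banach space $X$.
\begin{enumerate}
\item[\textup{(i)}] There is $C_X$ such that $K_X(s,m,n)\le C_X$ whenever $s\le m\le n$ and $m\ge C_Xs\log(en/s)$.
\item[\textup{(ii)}] $\sup_n\kappa_n(X)<\infty$.
\item[\textup{(iii)}] $X$ has cotype $2$.
\end{enumerate}
Then \textup{(i)}$\Rightarrow$\textup{(ii)}$\Rightarrow$\textup{(iii)}. For Banach lattices the three properties are equivalent. In particular, they hold for $L_q$ exactly when $1\le q\le2$.
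\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Use Lemma~\ref{nsp}(a) with $m=\lfloor n/2\rfloor$ and $s$ proportional to $n$.

\medskip
(ii)$\Rightarrow$(iii). Fix finitely many nonzero $z_a\in X$ with $\sum_a\norm{z_a}_X^2=1$. Let $Y$ be their span, $G=\sum_ag_az_a$ and $\gamma=\E\norm{G}_X$. It suffices to prove that $\liminf_n\kappa_n(X)\ge1/(3\gamma)$. Let $Z$ be the random vector obtained by choosing $a$ with probability $\norm{z_a}_X^2$ and taking $\pm z_a/\norm{z_a}_X$ with a uniform sign. Then $\norm{Z}_X=1$, and $Z$ has the same covariance as $G$.

Let $V$ satisfy \eqref{kk}, $\dim V\ge n/2$, and let $P$ be the orthogonal projection onto $V^\perp$. Fix an integer $b\ge1$ and put $L=1+\lfloor\log_4\sqrt n\rfloor$. For $t=4^r$, $0\le r<L$, and $\rho=t/n$, split $P=P^++P^0+P^-$ as before, now with the thresholds $2^b\sqrt\rho$ and $2^{-b}\sqrt\rho$. Every entry is in the middle range for at most $2b$ values of $r$. So we can fix $r$ with $\sum_{i,j}(P^0_{ij})^2\le2bn/L$.

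Let $x_1,\ldots,x_n$ be independent, each equal to a copy of $Z$ with probability $\rho$ and to $0$ otherwise. Let $S$ be the support of $x$, and let $h=x-Px\in V\otimes X$. Given $S$, Jensen's inequality shows that the mean of $\norm{h_i}_X$ is at least $1-P_{ii}$ for $i\in S$. Given its cardinality, $S$ is uniformly distributed. As in \eqref{headlow}, and then by H\"older's inequality,
$$ \E\norm{h}_2\ge\frac12\,\E\sqrt{\#S}\ge\frac{t^{3/2}}{2\sqrt{t^2+t}}\ge\frac{\sqrt t}3 . $$

We have $\E\norm{x}_1=t\le n^{-1/4}\sqrt{nt}$, and the triangle inequality gives $\E\norm{P^+x}_1\le2^{-b}\sqrt{nt}$. Comparing the norm of $Y$ with a Euclidean norm, we get
$$ \E\norm{P^0x}_1\le C_Y\Big(n\rho\sum_{i,j}(P^0_{ij})^2\Big)^{1/2}\le C_Y\sqrt{2b/L}\,\sqrt{nt}. $$

Each vector $\rho^{-1/2}(P^-x)_j$ is a sum of independent symmetric random vectors in $Y$ of norm at most $2^{-b}$. Its covariance is that of $\xi G$ for some $\xi\in[0,1]$. The mean norm of every such sum is at most $\gamma+\varepsilon_b$, where $\varepsilon_b$ depends only on $b$ and $(z_a)$, and $\varepsilon_b\to0$ as $b\to\infty$. Indeed, take any sequence of such sums with $b\to\infty$ and pass to a subsequence with $\xi\to\xi_0$. By Lindeberg's central limit theorem the sums converge in law to $\xi_0G$. Their second moments are bounded, so their mean norms converge to $\xi_0\gamma\le\gamma$. Hence $\E\norm{P^-x}_1\le(\gamma+\varepsilon_b)\sqrt{nt}$.

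Taking expectations in \eqref{kk}, we obtain
$$ \frac13\le\kappa\Big(n^{-1/4}+2^{-b}+C_Y\sqrt{2b/L}+\gamma+\varepsilon_b\Big). $$
Let first $n\to\infty$ and then $b\to\infty$.

\medskip
(iii)$\Rightarrow$(i) for lattices. A Banach lattice of cotype $2$ is $2$-concave \cite[Section~1.f]{lt}. This means that for some $M\ge1$ and all $h\in X^n$,
$$ \norm{h}_2\le M\Big\lVert\Big(\sum_i|h_i|^2\Big)^{1/2}\Big\rVert_X . $$
Put $k=\lceil8M^2s\rceil$, which is at most $n$ if $C_X$ is large. Let $W$ be an $m\times n$ matrix with independent standard Gaussian entries. By \cite[Lemma~2.1]{pv1} and the mean width estimate \cite[Lemma~2.3]{pv2},
$$ \E\sup\Big\{\Big|\frac{\norm{Wv}_1}m-\sqrt{\frac2\pi}\Big|:v\in\R^n,\ \norm{v}_2=1,\ \norm{v}_1\le\sqrt k\Big\}\le C\sqrt{\frac{k\log(en/k)}m}. $$
Also $\op{W}\le3\sqrt n$ with probability at least $1-e^{-n/2}$. If $C_X$ is large, there is thus a realization for which the supremum is at most $1/4$ and $\Phi=W/(3\sqrt m)$ is normalized. Then
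$$ \norm{v}_2\le\frac{\norm{v}_1}{\sqrt k}+\frac{6\norm{\Phi v}_1}{\sqrt m}\qquad\text{for all }v\in\R^n . $$
An inequality between continuous, positively homogeneous functions on $\R^n$ remains true when elements of a Banach lattice are substituted for the variables \cite[Theorem~1.d.1]{lt}. Taking norms, we get
$$ \norm{h}_2\le M\Big(\frac{\norm{h}_1}{\sqrt k}+\frac{6\norm{\Phi h}_1}{\sqrt m}\Big)
\le\frac12\norm{h}_2+\frac{\sigma_{2s}(h)}{\sqrt s}+6M\norm{\Phi h}_2 , $$
where we used $\norm{h}_1\le\sqrt{2s}\norm{h}_2+\sigma_{2s}(h)$. Lemma~\ref{nsp}(b) finishes the proof.
\end{proof}

The lattice assumption cannot be dropped.

\begin{theorem}
There is a Banach space $X$ of cotype $2$ such that $\kappa_n(X)\ge c\sqrt{\log\log n}$ for all large $n$.
\end{theorem}
\begin{proof}
Take a sequence of spaces which is dense, in the Banach--Mazur distance, among the finite-dimensional spaces with cotype $2$ constant at most $2$. Let $X$ be their $\ell_2$-sum. Then $X$ has cotype $2$ and contains every such space.

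Let $V$ satisfy \eqref{kk}, $\dim V\ge n/2$, and let $P$ be the orthogonal projection onto $V^\perp$. Put
$$ L=\big\lfloor\log_4\sqrt{\log n}\big\rfloor,\qquad\rho_r=\big\lfloor n^{1-4^{-r}}\big\rfloor/n,\quad r=1,\ldots,L . $$
Then $\rho_r\le e^{-\sqrt{\log n}}$ and $\rho_r\le(2\rho_{r+1})^4$. For large $n$ the intervals $(\rho_r/L,\sqrt{L\rho_r}\,]$ are therefore disjoint. Choose $\rho=\rho_r$ such that the entries of $P$ with moduli in its interval have sum of squares at most $n/L$. Split $P=P^++P^0+P^-$ accordingly.

Let $S$ be a uniformly random set with $t=\rho n$ elements. Let $Y$ be $\R^S$ with the norm dual to
$$ \norm{v}_*=\Big(\norm{v}_2^2+\frac L\rho\norm{P^-v}_4^2\Big)^{1/2},\qquad v\in\R^S\subset\R^n . $$
The space $Y^*$ is a subspace of $\ell_2\oplus_2\ell_4$, whose Gaussian type $2$ constant is at most $3^{1/4}$. By duality the cotype $2$ constant of $Y$ is at most $3^{1/4}$, so $X$ contains $Y$.

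Put $x_i=e_i\in Y$ for $i\in S$, $x_i=0$ otherwise, and $h=x-Px$. The entries of $P^-$ are at most $\rho/L$ in modulus and its columns have Euclidean norm at most $1$. Hence $\norm{e_i}_*\le\sqrt2$, and so $\norm{h_i}_Y\ge(1-P_{ii})/\sqrt2$ for $i\in S$. As in \eqref{headlow}, $\E\norm{h}_2\ge\sqrt t/3$.

The norm of $Y$ is at most the Euclidean norm, which gives
$$ \E\norm{P^+x}_1\le\frac{\rho n}{\sqrt{L\rho}}=\sqrt{\frac{nt}L},\qquad
\E\norm{P^0x}_1\le\Big(n\rho\cdot\frac nL\Big)^{1/2}=\sqrt{\frac{nt}L}. $$
Moreover, $\langle(P^-x)_j,v\rangle=(P^-v)_j$, so $\norm{(P^-x)_j}_Y\le\sqrt{\rho/L}$ for every $j$. Since also $\norm{x}_1\le t\le\sqrt{nt/L}$, we obtain $\E\norm{h}_1\le4\sqrt{nt/L}$. Inequality \eqref{kk} holds in $Y$ with the constant $2\kappa$, and taking expectations shows that $\kappa\ge\sqrt L/24$.
\end{proof}

\end{document}
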